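\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\xR}{\mathcal{R}}
\newcommand{\xE}{\mathcal{E}}
\newcommand{\xD}{\mathcal{D}}
\newcommand{\xU}{\mathcal{U}}
\newcommand{\nf}{{\downarrow}}
\newcommand{\fv}{\mathsf{FV}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\lv}{\mathsf{lv}}
\newcommand{\any}{{\star}}

\begin{document}

\title{Incompleteness and Completeness of Beta-Eta-Normal Higher-Order
Reduction Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completeness of Beta-Eta-Normal Reduction Orders}
\institute{}
\maketitle

\begin{abstract}
We ask whether every terminating higher-order rewrite system is
compatible with a $\beta\eta$-normal higher-order reduction order, the
kind of order behind the path order NCPO. The answer is negative, even
for an orthogonal second-order pattern system with two rules. For
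systems in Nipkow's format (fully applied symbols, rules of base type)
we obtain a positive answer in two cases: if the system has projections
at all base types, and if it is stratified. Stratification constrains
how variables occur in left-hand sides. It admits functional arguments
of any order, matching on strictly positive constructors and arbitrary
recursion. The proof shows that rewriting of normal subterms with a
stratified system, terminating or not, can be interleaved with only
finitely many $\beta$-steps. This last statement becomes false if strict
positivity is weakened to positivity.
\end{abstract}

\section{Introduction}

Rewriting on simply-typed lambda terms is studied in two settings. In
\emph{plain} rewriting, $\beta$-reduction is a step like any other. In
\emph{normal} rewriting, exemplified by Nipkow's higher-order rewrite
systems (HRSs) \cite{MN98}, terms are kept in normal form and rules match
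modulo $\beta\eta$. Jouannaud and Rubio \cite{JR15} carried the
higher-order recursive path order from the first setting to the second.
Niederhauser and Middeldorp \cite{NM25} did the same for the
computability path order CPO \cite{BJR15} and obtained NCPO. Their
soundness proof goes through the abstract notion of a
\emph{$\beta\eta$-normal higher-order reduction order}. This is a pair
$(>,\sqsupset)$ in which $>$ orients the rules, while $\sqsupset$ is a
monotone well-founded relation on all terms that contains
$\beta\eta$-reduction and orients the normalized instances of $>$. Every
HRS compatible with such a pair terminates \cite[Theorem~1]{NM25}.

For first-order reduction orders the converse holds as well \cite{BN98},
so a terminating system can always be oriented by choosing a better
order. We ask whether this remains true for $\beta\eta$-normal reduction
orders. The difficulty is that $\sqsupset$ has to be well-founded on terms
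with $\beta$-redexes, which normal rewriting never sees. To our knowledge
the question has not been considered before.

The closest results concern the combination of rewriting with $\beta$.
Adding $\beta$ preserves termination of first-order systems
\cite{BG91,O89} but not of higher-order ones; Blanqui \cite{B00} reports a
counterexample due to Okada. Termination of a pattern HRS coincides with
termination of a plain counterpart if $\beta$-steps are given priority
\cite[Theorem~3.5]{K12}, and this correspondence was recently extended
beyond patterns \cite{NM26}. A monotone relation cannot impose such a
priority. Hamana \cite{H05} characterizes termination of combinatory
reduction systems by algebras, which do not have to orient $\beta$. Our
question lies between the unrestricted combination and the one with
priorities: $\beta$-steps may be delayed at will, but only normal subterms
may be rewritten. The following example shows the difference.

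\begin{example}
\label{exa:intro}
The rules $\m{k} \to \m{h}(\lambda x.\m{0})$ and $\m{h}(F) \to F\,\m{k}$
form a terminating HRS of a kind familiar from work on higher-order
dependency pairs (cf.\ \cite{K12}). If $\sqsupset$ is closed under
substitutions, as CPO is, then compatibility yields
$\m{k} \sqsupset^+ \m{h}(\lambda x.\m{0}) \sqsupset^+
(\lambda x.\m{0})\,\m{k}$, which is impossible. The definition in
\cite{NM25} only asks for $\m{h}(\lambda x.\m{0}) \sqsupset^+ \m{0}$,
however, and we will see that a compatible pair exists.
\end{example}

We prove three results. The positive ones are for HRSs with fully applied
function symbols and rules of base type, which we call \emph{standard}.
\begin{itemize}
\item
There is a terminating standard HRS which is compatible with no
$\beta\eta$-normal reduction order (Theorem~\ref{thm:incomplete}). It is
an orthogonal second-order pattern system with two rules. No
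strengthening of NCPO within this framework can orient it.
\item
Every terminating standard HRS with projections at all base types is
compatible with such an order (Theorem~\ref{thm:projections}). Over one
base type, a rule like $\m{if}(\m{true},x,y) \to x$ suffices.
\item
The same holds for every terminating standard HRS which is stratified
(Theorem~\ref{thm:complete}). Here the reason is that $\beta$-reduction
terminates relative to the rewriting of normal subterms with any
stratified system (Theorem~\ref{thm:relative}).
\end{itemize}

After fixing notation in Section~\ref{sec:prelim}, we present the
counterexample in Section~\ref{sec:counter}. Section~\ref{sec:explicit}
represents $\beta$-redexes inside normal forms and treats systems with
projections. Stratified systems are defined in
Section~\ref{sec:stratified}, and Section~\ref{sec:proof} proves
completeness for them. Section~\ref{sec:conclusion} concludes. All proofs
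omitted from the main text are given in the appendix.

\section{Preliminaries}
\label{sec:prelim}

Our notation follows \cite{NM25}. Simple types $T, U, V$ are built from
base types $a, b$. Terms are built from variables, function symbols of
fixed arity, abstraction and application, and are taken modulo renaming of
bound variables. We write $\tau(s)$ for the type of $s$, $\fv(s)$ for its
free variables, $s[x/t]$ for the result of substituting $t$ for $x$, and
$s\nf$ for the $\beta\eta$-normal form. A rule $\ell \to r$ consists of
$\beta\eta$-normal terms of equal type such that $\ell$ is not headed by a
variable and $\fv(r) \subseteq \fv(\ell)$. An HRS $\xR$ is a possibly
infinite set of rules. Its steps are
$C[\ell\sigma\nf] \to_\xR C[r\sigma\nf]\nf$ where $C[\ell\sigma\nf]$ is
$\beta\eta$-normal.

\begin{definition}[from \cite{NM25}]
Let $>$ be a relation on $\beta\eta$-normal forms and $\sqsupset$ a
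relation on all terms. The pair $(>,\sqsupset)$ is a
\emph{$\beta\eta$-normal higher-order reduction order} if $\sqsupset$ is
well-founded, is closed under contexts and contains $\to_\beta$ and
$\to_\eta$, and $s > t$ implies $s\sigma\nf \sqsupset^+ t\sigma\nf$ for
every substitution $\sigma$. An HRS is \emph{compatible} with it if
$\ell >^+ r$ for each rule $\ell \to r$.
\end{definition}

We call an HRS \emph{orderable} if it is compatible with some such pair.
There is a least candidate for $\sqsupset^+$, generated by the following
relation.

\begin{definition}
We write $C[\ell\sigma\nf] \leadsto_\xR C[r\sigma\nf]$ for every rule
$\ell \to r \in \xR$, substitution $\sigma$ and context $C$, normal or
not. The union of $\leadsto_\xR$, $\to_\beta$ and $\to_\eta$ is denoted by
$\Rightarrow_\xR$.
\end{definition}

\begin{lemma}
\label{lem:least}
An HRS $\xR$ is orderable if and only if $\Rightarrow_\xR$ is
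well-founded.
\end{lemma}

\begin{proof}
Compatibility with $(>,\sqsupset)$ implies
${\Rightarrow_\xR} \subseteq {\sqsupset^+}$. Conversely, if
$\Rightarrow_\xR$ is well-founded then $(\xR,\Rightarrow_\xR)$ is a
suitable pair. \qed
\end{proof}

Partially applied symbols cause incompleteness for a superficial reason.

\begin{example}
Let $\m{f}$ have arity $0$ and consider the rules
\[
\m{k}(x) \to \m{f}\,x \qquad \m{f}\,x \to \m{m}(x) \qquad
\m{h}(\lambda y.\m{m}(y)) \to \m{h}(\lambda y.\m{k}(y))
\]
They form a cycle of $\leadsto$. The HRS terminates nevertheless, because
$\m{h}(\lambda y.\m{k}(y))$ rewrites to the irreducible term
$\m{h}(\m{f})$. Formally, give weight $2$ to $\m{k}$, weight $1$ to
$\m{f}$, and weight $3$ to each $\m{h}$ whose argument is neither
$\lambda y.\m{k}(y)$ nor $\m{f}$. Every step decreases the total weight.
\end{example}

We exclude this effect from now on.

\begin{definition}
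An HRS is \emph{standard} if all terms $f(\bar{t})$ and all rules have
base type.
\end{definition}

Up to $\eta$-expansion, standard HRSs and their rewrite relations are
those of Nipkow. When working with $\to_\xR$ for a standard HRS we
therefore identify $\beta\eta$-equivalent terms and take subterms, free
variables and steps in the $\eta$-long $\beta$-normal form. Function
symbols may then be treated as curried constants. The terms on which
$\Rightarrow_\xR$ operates, where no such identification is made, are
called \emph{plain terms}.

\begin{lemma}[{\cite[Theorem 3.9]{MN98}}]
\label{lem:mn}
Let $\xR$ be standard. If $s \to_\xR^* t$ and
$\sigma(x) \to_\xR^* \sigma'(x)$ for all $x$, then
$s\sigma \to_\xR^* t\sigma'$.
\end{lemma}

In particular, $\to_\xR^*$ is closed under application and abstraction. We
use this without further mention.

\section{A Terminating System Which Is Not Orderable}
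\label{sec:counter}

Take a single base type $o$ and the symbols $\m{lam} : (o \to o) \to o$,
$\m{app} : o \to o \to o$ and $\m{g} : (o \to o) \to o \to o$. The standard
HRS $\xE$ consists of the rules
\[
\m{app}(\m{lam}(F),X) \to \m{g}(F,F\,\m{g}(F,X)) \qquad\qquad
\m{g}(\lambda x.x,X) \to X
\]
This is the usual encoding of the untyped lambda calculus, with guards
around the argument and the result. The guards open only if $F$ turns out
to be the identity. The inner guard keeps any other function from using
its argument. The outer guard keeps constant functions from discarding a
subterm without trace. The following invariant makes this precise.

\begin{definition}
The \emph{value} of a term of type $o$ is a variable or one of the symbols
$\iota$ and $\bot$. It is given by
\begin{align*}
\val(x) &= x &
\val(\m{g}(\lambda y.s,u)) &= \val(u) \text{ if $\val(s) = y$} \\
\val(\m{lam}(\lambda y.s)) &= \iota \text{ if $\val(s) = y$} &
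\val(\m{app}(s,u)) &= \val(u) \text{ if $\val(s) = \iota$}
\end{align*}
and is $\bot$ in all other cases.
\end{definition}

\begin{lemma}
\label{lem:val}
Steps of $\xE$ preserve values. If a term of type $o$ has a subterm of
value $\bot$, then its own value is $\bot$.
\end{lemma}

\begin{lemma}
\label{lem:Eterm}
The HRS $\xE$ is terminating.
\end{lemma}

\begin{proof}
A term $\m{g}(F,u)$ with terminating arguments terminates, since a root
step produces a reduct of $u$. By induction on terms, it remains to treat
$\m{app}$ applied to terminating arguments. Its first root step produces
$\m{g}(F,s[x/v])$ where $F = \lambda x.s$ and $v = \m{g}(F,u)$ terminate.
So it suffices to show that $s[x/v]$ terminates.

We claim that no reduct of $v$ has root $\m{lam}$, or no reduct of $s$ has
a subterm $\m{app}(x,t)$. Indeed, if $v$ has a reduct whose root is not
$\m{g}$ then $s \to_\xE^* x$. By Lemma~\ref{lem:val} all reducts of $s$
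then have value $x$, so they do not contain $\m{app}(x,t)$, whose value is
$\bot$.

Consider a term obtained from a reduct $s'$ of $s$ by replacing each free
occurrence of $x$ by some reduct of $v$, without capturing variables. A
step from it takes place either inside an inserted term or at a function
symbol of $s'$. Consider the second case. The symbol $\m{lam}$ required by
the first rule belongs to $s'$ by the claim. The abstraction $\lambda y.y$
required by the second rule belongs to $s'$ because no variable was
captured. As $\xE$ is left-linear, the same rule gives a step
$s' \to_\xE s''$, and the resulting term is obtained from $s''$ by
inserting reducts of $v$. Hence a rewrite sequence from $s[x/v]$ has only
finitely many steps of the second kind. After these it is finite because
$v$ terminates. \qed
\end{proof}

A plain term can pass the guards and still use its argument, by hiding the
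use in a discarded part of a $\beta$-redex. Such a term is not normal, so
$\leadsto_\xE$ cannot match $F$ against it. But $F$ can be matched against
a variable which is later replaced by this term. Each such replacement
consumes a $\beta$-redex, and the term $W$ below recreates that redex.

\begin{theorem}
\label{thm:incomplete}
The HRS $\xE$ is terminating but not orderable.
\end{theorem}

\begin{proof}
By Lemmata~\ref{lem:least} and~\ref{lem:Eterm} we only need an infinite
$\Rightarrow_\xE$-sequence. Let $I = \lambda x.x$, $D_0[t] = t$,
$D_{k+1}[t] = \m{g}(I,D_k[t])$ and $G[F,t] = \m{g}(F,F\,\m{g}(F,t))$. Define
the plain terms
\begin{gather*}
W = \lambda x.(\lambda d.x)\,
\bigl((\lambda v.\m{app}(x,\m{lam}(v)))\,(\lambda z.\m{app}(x,z))\bigr) \\
V_k = \lambda z.D_k[W z] \qquad\qquad
T_k = (\lambda w.D_k[W\,\m{lam}(w)])\,V_k
\end{gather*}
where $v, w : o \to o$. From $Wz \to_\beta^2 z$ we get
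$V_k \Rightarrow^* I$. So for $\beta\eta$-normal $t$,
\[
G[V_k,t] \Rightarrow^* \m{g}(I,V_k\,\m{g}(I,t)) \leadsto \m{g}(I,V_k\,t)
\to_\beta D_{k+1}[W t]
\]
Contracting $W\,\m{lam}(w)$ in $T_k$ creates the $\beta\eta$-normal subterms
$\m{app}(\m{lam}(w),\m{lam}(v))$ and $\m{app}(\m{lam}(w),z)$. Rewriting both
gives the first line of
\begin{align*}
T_k &\Rightarrow^3 \bigl(\lambda w.D_k[(\lambda d.\m{lam}(w))\,
((\lambda v.G[w,\m{lam}(v)])\,(\lambda z.G[w,z]))]\bigr)\,V_k \\
&\to_\beta D_k[(\lambda d.\m{lam}(V_k))\,
((\lambda v.G[V_k,\m{lam}(v)])\,(\lambda z.G[V_k,z]))] \\
&\Rightarrow^* D_k[(\lambda d.\m{lam}(V_k))\,T_{k+1}]
\end{align*}
Since $\Rightarrow_\xE$ is closed under contexts, $T_0$ starts an infinite
sequence. \qed
\end{proof}

\section{Explicit Beta-Redexes}
\label{sec:explicit}

For the positive results we represent plain terms by normal forms in which
a new symbol marks the $\beta$-redexes.

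\begin{definition}
For each function type $T$ let $\delta_T : T \to T$ be a new symbol. For a
base type $a$ let $\delta_a$ stand for the identity. The standard HRS $\xD$
consists of the rules
\[
\delta_{U \to V}\,F\,X\,\bar{y} \to F\,X\,\bar{y} \qquad\qquad
\delta_{U \to V}\,F\,X\,\bar{y} \to \delta_V\,(F\,(\delta_U X))\,\bar{y}
\]
For a plain term $s$, with function symbols read as curried constants,
$s^\bullet$ is defined as follows. Variables and constants are unchanged,
$(\lambda x.s)^\bullet = \lambda x.s^\bullet$, and $(s\,u)^\bullet$ is
$\delta\,s^\bullet u^\bullet$ if $s$ is an abstraction and
$s^\bullet u^\bullet$ otherwise.
\end{definition}

The first rule erases $\delta$. The second rule contracts a redex and marks
the places where new redexes may arise. The term $s^\bullet$ is
$\beta$-normal as written, and equals $s$ if $s$ is $\beta$-normal.

We call the hole of a context \emph{applied} if it is the left part of an
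application. Translating the hole like a variable, we have
$C[s]^\bullet = C^\bullet[s^\bullet]$ unless the hole is applied and $s$ is
an abstraction. If the hole is not applied, any step from $s^\bullet$ can
be performed inside $C^\bullet$ with the same redex. In particular,
$s \leadsto_\xR t$ implies $s^\bullet \to_\xR t^\bullet$ for standard $\xR$.
From now on, an $\eta$-step $s \to_\eta t$ for which also $s \to_\beta t$
holds is counted as a $\beta$-step.

\begin{lemma}
\label{lem:bullet}
If $s \to_\beta t$ then $s^\bullet \to_\xD^+ t^\bullet$. If $s \to_\eta t$
is not a $\beta$-step then $s^\bullet$ and $t^\bullet$ are
$\eta$-equivalent.
\end{lemma}

\begin{lemma}
\label{lem:manybeta}
If $\xR$ is standard and terminating, then every infinite
$\Rightarrow_\xR$-sequence contains infinitely many $\beta$-steps.
\end{lemma}

\begin{proof}
Otherwise some tail has no $\beta$-steps. It has infinitely many
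$\leadsto_\xR$-steps since $\eta$ terminates. Its image under
$(\cdot)^\bullet$, with the symbols $\delta_T$ replaced by variables, is an
infinite $\to_\xR$-sequence. \qed
\end{proof}

The proof of Theorem~\ref{thm:incomplete} exploits that $\beta$ can discard
subterms in a way that $\xE$ cannot. We show that this is essential.

\begin{definition}
A standard HRS $\xR$ \emph{has projections} if for all base types $a$ and
$b$ there is a term $P_{a,b}$, containing distinct free variables $x : a$
and $y : b$, such that $P_{a,b} \to_\xR^+ x$.
\end{definition}

The next proof uses the classical device of making $\beta$-reduction
non-erasing by storing arguments \cite{G80,K80}.

\begin{theorem}
\label{thm:projections}
A standard HRS with projections is terminating if and only if it is
orderable.
\end{theorem}

\begin{proof}
Orderable systems terminate by \cite[Theorem~1]{NM25}, so let $\xR$ be
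terminating. For $s : a$ and $u : U_1 \to \cdots \to U_n \to b$ put
$s \lhd u = P_{a,b}[x/s,\,y/u\,z_1 \cdots z_n]$. The $z_i$ are fixed
variables of type $U_i$. These and the other free variables of the terms
$P_{a,b}$ are never used as bound variables. We have
$s \lhd u \to_\xR^+ s$. Moreover, a step in $s$ or $u$ induces at least one
step in $s \lhd u$, because $x$ and $y$ have base type and occur in
$P_{a,b}$. Let $\hat\delta_a$ be the identity and
\[
\hat\delta_{U \to V} = \lambda F X y_1 \dots y_m.\,
\bigl(\hat\delta_V\,(F\,(\hat\delta_U X))\,\bar{y}\bigr)
\lhd F \lhd X \lhd y_1 \lhd \cdots \lhd y_m
\]
where $\lhd$ associates to the left. By induction on $T$, $\hat\delta_T$
rewrites to the identity. Let $\hat{s}$ be the result of replacing each
$\delta_T$ in $s$ by $\hat\delta_T$.

We show that $s \to_{\xR \cup \xD} t$ implies $\hat{s} \to_\xR^+ \hat{t}$,
by induction on the depth of the step. A root step of $\xR$ remains one. A
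root step of $\xD$ is simulated by removing the stored arguments and, for
the first rule, rewriting $\hat\delta_U$ and $\hat\delta_V$ to identities.
For a step in an argument of $\delta$, we rewrite the stored copy of that
argument in at least one step and the other copy by Lemma~\ref{lem:mn}. The
remaining cases are immediate.

By Lemmata~\ref{lem:bullet} and~\ref{lem:manybeta}, an infinite
$\Rightarrow_\xR$-sequence gives an infinite sequence of $\xR \cup \xD$,
and hence of $\xR$. So $\xR$ is orderable by Lemma~\ref{lem:least}. \qed
\end{proof}

\section{Stratified Systems}
\label{sec:stratified}

The second essential feature of $\xE$ is that it takes a function of type
$o \to o$ out of a term of type $o$. A \emph{level function} assigns a
natural number $\lv(a)$ to each base type and is extended by
$\lv(U \to V) = \max(\lv(U)+1,\lv(V))$. If all base types have level $0$
then $\lv(T)$ is the \emph{order} of $T$.

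\begin{definition}
\label{def:stratified}
Let $F\,\bar{y}$ be a base-type subterm of a left-hand side $\ell$, where
$F$ is free and $\bar{y}$ are distinct bound variables. For a subterm $v$
of $\ell$ containing this occurrence, let
$G_v = \lambda\bar{y}_v.F\,\bar{y}$ where $\bar{y}_v$ lists those variables
of $\bar{y}$ which are bound inside $v$, outermost first. The occurrence is
\emph{reachable} if every base-type subterm $v$ strictly between $\ell$ and
$F\,\bar{y}$ is headed by a function symbol and satisfies
$\lv(\tau(G_v)) \leq \lv(\tau(v))$. A standard HRS is \emph{stratified} if
there is a level function such that, for every rule $\ell \to r$, each
variable in $\fv(r)$ has a reachable occurrence in $\ell$.
\end{definition}

The condition is modeled on plain and accessible function passing
\cite{KISB09,FK19} and on strictly positive types \cite{BJO02}. It requires
neither left-linearity nor any decrease in recursive calls.

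\begin{example}
A variable which is an argument of $\ell$ is reachable, whatever its type.
With all levels $0$, so is every variable of base type that lies below
function symbols and abstractions only. This covers the usual rules for map
and fold, the recursors of G\"odel's T, and fixed-point operators. The
variable $F$ in $\m{diff}(\lambda x.\m{sin}(F x),z)$ is reachable too, as
$x$ is bound outside of $\m{sin}(F x)$.

The inequalities also hold whenever each symbol
$f : T_1 \to \cdots \to T_n \to a$ on the path, apart from the root, is
entered at an argument $i$ with $\lv(T_i) \leq \lv(a)$. This follows by
induction along the path. Such levels exist for the constructors of
finitely many strictly positive data types. For
$\m{lim} : (\m{nat} \to \m{ord}) \to \m{ord}$ we take $\lv(\m{nat}) = 0$ and
$\lv(\m{ord}) = 1$. The HRS $\xE$ is not stratified because
$\lv(o \to o) > \lv(o)$.
\end{example}

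All stratified systems can be simulated by a single system in which a
symbol may turn into an arbitrary program.

\begin{definition}
Consider terms over one base type $o$ with the symbols $\delta_T$, an infix
symbol ${\oplus} : o \to o \to o$, and symbols $\any_T$ and $\m{c}_T$ of
type $T$ for every $T$. A term is \emph{pure} if it contains no $\delta$.
The standard HRS $\xU$ consists of the rules
\[
x \oplus y \to x \qquad\qquad x \oplus y \to y \qquad\qquad
\any_T\,\bar{x} \to w\,\bar{x}
\]
where $w$ ranges over all closed pure terms of type $T$.
\end{definition}

The symbols $\m{c}_T$ have no rules. Type subscripts are omitted where
possible. Let $o_0 = o$ and $o_{n+1} = o_n \to o$. Given a level function,
the translation $(\cdot)^\dagger$ replaces each base type $a$ by
$o_{\lv(a)}$ and each term $f(\bar{t})$ by $\any\,\bar{t}^{\,\dagger}$. It
commutes with substitution and preserves $\beta$-steps, $\eta$-steps and
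$\beta$-normality. The order of $T^\dagger$ is $\lv(T)$.

\begin{lemma}
\label{lem:dagger}
If $\xR$ is stratified then $\ell^\dagger \to_\xU^* r^\dagger$ for all
$\ell \to r \in \xR$.
\end{lemma}

\section{Completeness Proof}
\label{sec:proof}

In this section $\to$ denotes rewriting with $\xU \cup \xD$. A $\xU$-step is
\emph{pure} if its redex is pure. Pure steps correspond to the rewriting of
normal subterms. They are not closed under substitution, which obstructs a
direct computability argument. We therefore tolerate finitely many impure
steps.

\begin{definition}
A rewrite sequence is \emph{bad} if it has infinitely many $\xD$-steps and
only finitely many impure $\xU$-steps. A term is \emph{safe} if no bad
sequence starts from it. Following Tait \cite{T67}, a closed term $t$ is
\emph{computable} if $t\,\bar{u}$ is safe for all computable $\bar{u}$ such
that $t\,\bar{u}$ has type $o$.
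\end{definition}

\begin{lemma}
\label{lem:basic}
The following statements hold:
\begin{enumerate}[(i)]
\item
If the terms $\bar{s}$ are safe then so is $\m{c}\,\bar{s}$. A term
$\lambda\bar{y}.s$ is safe if the result of replacing all free variables of
$s$ by symbols $\m{c}$ is safe.
\item
Computable terms are safe, and their reducts are computable.
\item
The symbols $\m{c}_T$, $\oplus$ and $\delta_T$ are computable.
\end{enumerate}
\end{lemma}

The main task is to show that $\any_T$ is computable. The idea is as
follows. The finitely many early unfoldings of $\any_T\,\bar{t}$ can be
performed in advance. Every later unfolding is pure, so it can use $\bar{t}$
only after erasing $\delta$. But a closed pure term need not be passed as an
argument, since $\any$ can produce it. The remaining arguments are values
which $\bar{t}$ passes to its own arguments, and these have smaller order.

To keep track of the descendants of one occurrence of $\any$, we reserve a
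variable $Z_U$ of each type $U$. These variables are called \emph{markers}
and are never bound. We write $s\zeta$ for the result of replacing each
$Z_U$ in $s$ by $\any_U$. Fix a type $T = T_1 \to \cdots \to T_n \to o$,
closed terms $t_i : T_i$ and the substitution
$\gamma = \{x_1 \mapsto t_1,\dots,x_n \mapsto t_n\}$. A \emph{template} is a
term of type $o$ without $\any$ and $\delta$ whose free variables are among
$\bar{x}$ and the markers.

\begin{lemma}
\label{lem:template}
If $\any_T\,\bar{t} \to^* u$ then there are a template $M$ and a term $s$
such that $M\gamma \to^* s$ and $s\zeta = u$.
\end{lemma}

\begin{proof}
We use induction on the number of steps, starting with $M = Z_T\,\bar{x}$.
Let $M\gamma \to^* s$ and $s\zeta \to u'$. If the head of the contracted
redex is not a marker in $s$, then the same step applies to $s$, because all
left-hand sides consist of a symbol applied to distinct variables.

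Otherwise the step applies a rule $\any_U\,\bar{y} \to w\,\bar{y}$ at an
occurrence of $Z_U$. Let $s_1$ be $s$ with this occurrence replaced by a
fresh variable $Z'$, and let $w_0$ be $w$ with every $\any$ replaced by the
marker of its type. Then $s' = s_1[Z'/w_0]$ satisfies $s'\zeta = u'$. Put
$q = \lambda\bar{y}.\,Z_U\,\bar{y} \oplus w_0\,\bar{y}$, so that
$q \to Z_U$ and $q \to w_0$. The term $M[Z_U/q]$ is a template. Since
$\bar{t}$ is closed, Lemma~\ref{lem:mn} yields
$M[Z_U/q]\gamma \to^* s[Z_U/q] = s_1[Z_U/q,\,Z'/q] \to^* s'$. \qed
\end{proof}

Next we replace each marked subterm by two terms. One accounts for the steps
inside its arguments and the other for a pure step at its root. Let $|s|$ be
the pure term obtained from $s\zeta$ by replacing every $\delta_T$ by the
identity.

\begin{definition}
\label{def:cover}
The relation $p \sim s$, where $p$ contains no markers, is defined
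inductively on long normal forms. Suppose $p_i \sim s_i$ for all $i$. Then
\begin{itemize}
\item
$\lambda\bar{y}.\,h\,\bar{p} \sim \lambda\bar{y}.\,h\,\bar{s}$ if $h$ is a
symbol or a variable other than a marker,
\item
$\lambda\bar{y}.\,(\m{c}_U\,\bar{p} \oplus w) \sim
\lambda\bar{y}.\,Z_U\,\bar{s}$ if $w$ contains no markers and
$|w| \to_\xU^* |Z_U\,\bar{s}|$.
\end{itemize}
\end{definition}

Note that $s \sim s$ if $s$ contains no markers.

\begin{lemma}
\label{lem:cover}
Let $p \sim s$.
\begin{enumerate}[(i)]
\item
If $q \sim u$ and $y$ is not a marker then $p[y/q] \sim s[y/u]$.
\item
If $s \to s'$ then $p \to p' \sim s'$ for some $p'$, using the same rule.
\item
If $s\zeta \to u$ is a pure $\xU$-step then $p \to^* p' \sim s'$ for some
$p'$ and $s'$ with $s'\zeta = u$, using no impure $\xU$-steps.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:safe}
Every symbol $\any_T$ is computable, and every term is safe.
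\end{lemma}

\begin{proof}
We use induction on the order $k$ of $T$. If $k = 0$ then all reducts of
$\any_o$ are pure, so no $\xD$-step is possible. Let $k \geq 1$, let
$\bar{t}$ be computable, and suppose that a bad sequence starts from
$\any_T\,\bar{t}$. Choose a term $u$ in it after which all $\xU$-steps are
pure, and take $M$ and $s$ from Lemma~\ref{lem:template}. Obtain $M^\sharp$
from $M$ by recursively replacing each subterm $Z_U\,\bar{N}$ by
\[
\m{c}_U\,\bar{N}^\sharp \oplus \any\,\bar{z}
\]
where $\bar{z}$ lists the variables bound above this subterm in $M$. The
variables $\bar{x}$ are not among them.

\smallskip\noindent\emph{The term $M^\sharp\gamma$ is not safe.}
We have $N^\sharp\gamma \sim N\gamma$ for all subterm occurrences $N$ of
$M$, by induction on $N$. If the head of $N$ is $x_i$, this follows from
$t_i \sim t_i$ and Lemma~\ref{lem:cover}(i). If $N = Z_U\,\bar{N}$ then
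$\lambda\bar{z}.|N\gamma|$ is closed and pure, so
$\any\,\bar{z} \to_\xU |N\gamma|$ as required. The other cases are
immediate. Lemma~\ref{lem:cover}(ii) now gives
$M^\sharp\gamma \to^* p \sim s$. We continue along the bad sequence from
$u = s\zeta$. Its $\xD$-steps can be performed on the marked terms and are
simulated by $\xD$-steps according to Lemma~\ref{lem:cover}(ii). Its
$\xU$-steps are simulated according to Lemma~\ref{lem:cover}(iii). The
result is a bad sequence from $M^\sharp\gamma$.

\smallskip\noindent\emph{The term $M^\sharp\gamma$ is safe.}
Let $N$ be a subterm occurrence of type $o$ in $M$. Call a variable bound
above $N$ \emph{low} if its type has order at most $k-2$. Let $\theta$
extend $\gamma$ by mapping the low variables to computable terms and all
other variables bound above $N$ to symbols $\m{c}$. We show by induction on
$N$ that $N^\sharp\theta$ is safe for every such $\theta$.
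\begin{itemize}
\item
Let the head of $N$ be some $x_i$ or a low variable. Its type has order less
than $k$, so in each argument $\lambda\bar{y}.N'$ the variables $\bar{y}$
are low. By the inner induction hypothesis the instantiated arguments are
computable. So is the instance of the head.
\item
Let the head be $\m{c}$ or a bound variable which is not low. It becomes
$\m{c}$. For each argument $\lambda\bar{y}.N'$ we apply the inner induction
hypothesis with $\bar{y}$ mapped to symbols $\m{c}$, and conclude by
Lemma~\ref{lem:basic}(i).
\item
If the head is $\oplus$, we use that $\oplus$ is computable.
\item
Let $N = Z_U\,\bar{N}$. The term $(\m{c}_U\,\bar{N}^\sharp)\theta$ is safe
as in the second case. The term $(\any\,\bar{z})\theta$ is a reduct of
$\any_V\,\bar{v}$, where $\bar{v}$ lists the images of the low variables,
because the omitted arguments are symbols $\m{c}$. The order of $V$ is less
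than $k$, so $\any_V$ is computable by the outer induction hypothesis. Hence
both arguments of $\oplus$ are safe, and so is $N^\sharp\theta$.
\end{itemize}
This contradiction shows that $\any_T$ is computable.

Now all symbols are computable. By induction on $t$, the term $t\theta$ is
computable whenever $\theta$ maps $\fv(t)$ to computable terms. Taking
symbols $\m{c}$ for these and using Lemma~\ref{lem:basic}(i) shows that $t$
is safe. \qed
\end{proof}

\begin{theorem}
\label{thm:relative}
If $\xR$ is a stratified standard HRS, terminating or not, then every
$\Rightarrow_\xR$-sequence contains only finitely many $\beta$-steps.
\end{theorem}

\begin{proof}
Map each plain term $s$ of the sequence to $(s^\dagger)^\bullet$. By
Lemma~\ref{lem:bullet}, a $\beta$-step becomes at least one $\xD$-step and
an $\eta$-step becomes zero or more. Consider a step
$C[u] \leadsto_\xR C[u']$ with $u = \ell\sigma\nf$ and $u' = r\sigma\nf$.
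The hole of $C$ has base type, so it is applied neither in $C$ nor in
$C^\dagger$. The terms $u^\dagger$ and $u'^\dagger$ are $\beta$-normal, so
$(\cdot)^\bullet$ leaves them unchanged and they are pure.
Lemmata~\ref{lem:mn} and~\ref{lem:dagger} give
$u^\dagger \to_\xU^* u'^\dagger$. These steps are pure and can be performed
inside $(C^\dagger)^\bullet$. Infinitely many $\beta$-steps would therefore
produce a bad sequence, contradicting Lemma~\ref{lem:safe}. \qed
\end{proof}

\begin{theorem}
\label{thm:complete}
A stratified standard HRS is terminating if and only if it is orderable.
\end{theorem}

\begin{proof}
If it terminates then $\Rightarrow_\xR$ is well-founded by
Lemma~\ref{lem:manybeta} and Theorem~\ref{thm:relative}, so
Lemma~\ref{lem:least} applies. The converse is \cite[Theorem~1]{NM25}. \qed
\end{proof}

\begin{example}
The HRS of Example~\ref{exa:intro} is stratified. To see that it terminates,
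note that $\m{k}$ terminates and that no left-hand side inspects anything
below its root. As in the proof of Lemma~\ref{lem:Eterm}, $s[x/\m{k}]$
therefore terminates whenever $s$ does, and induction on terms applies. By
Theorem~\ref{thm:complete} the system is orderable. So the theorem would be
false if $\sqsupset$ had to be closed under substitutions.
\end{example}

NCPO also treats arguments as accessible which are positive without being
strictly positive. Theorem~\ref{thm:relative} does not extend to these.

\begin{example}
\label{exa:positive}
Let $\m{con} : ((a \to b) \to b) \to a$, $\m{i} : (a \to b) \to a$ and
$\m{p} : a \to a \to b$. The argument of $\m{con}$ may be declared
accessible in the sense of \cite{BJR15,NM25} if $a$ is greater than $b$.
Consider the rules
\[
\m{i}(K) \to \m{con}(\lambda L.K\,\m{i}(L)) \qquad\qquad
\m{p}(\m{con}(F),y) \to F\,(\lambda z.\m{p}(y,z))
\]
and write $e(t)$ for $\m{i}(\lambda z.\m{p}(t,z))$. For a variable $w$ and
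normal terms $s$ and $t$ we have $\m{p}(\m{i}(w),t) \leadsto^2 w\,e(t)$ and
$\m{p}(e(s),t) \leadsto^2 \m{p}(s,e(t))$. Hence
$\m{p}(e^n(\m{i}(w)),t) \leadsto^+ w\,e^{n+1}(t)$. Let
\[
Q = \lambda x.(\lambda v.\m{p}(x,\m{i}(v)))\,(\lambda z.\m{p}(x,z)) \qquad
S_n = (\lambda w.Q\,e^n(\m{i}(w)))\,(\lambda z.Q\,e^n(z))
\]
Contracting the first application of $Q$ and rewriting the two resulting
$\m{p}$-terms gives
\[
S_n \Rightarrow^+
\bigl(\lambda w.(\lambda v.w\,e^{n+1}(\m{i}(v)))\,
(\lambda z.w\,e^{n+1}(z))\bigr)\,(\lambda z.Q\,e^n(z))
\to_\beta^3 S_{2n+1}
\]
So $S_0$ starts a sequence with infinitely many $\beta$-steps.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

Unlike first-order reduction orders, $\beta\eta$-normal reduction orders do
not characterize termination. Among standard HRSs, a counterexample must
lack projections and must also fail to be stratified. For all other
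terminating standard systems, a failure of NCPO is due to the particular
order and not to the use of a plain relation containing $\beta$.

One gap remains. The system of Example~\ref{exa:positive} does not terminate
as an HRS, as $\m{p}(\omega,\omega)$ with
$\omega = \m{i}(\lambda x.\m{p}(x,x))$ shows. It therefore limits
Theorem~\ref{thm:relative} but not Theorem~\ref{thm:complete}. We do not
know whether every terminating system that matches only on positive
constructors is orderable.

\appendix

\section{Remaining Proofs}

\begin{proof}[of Lemma~\ref{lem:val}]
Let $\val(s) \neq \bot$. Induction on $s$ shows that no subterm of $s$ has
value $\bot$ and that $\fv(s) \subseteq \{\val(s)\}$. So a term of value $y$
is either $y$, or it has the form $\m{g}(t,u)$ or $\m{app}(t,u)$ with $t$
closed and $\val(u) = y$. A second induction shows that $\val(s) = y$
implies $\val(s[y/v]) = \val(v)$ for all $v$.

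The value of a term depends on its proper subterms of type $o$ only through
their values. It therefore suffices to consider root steps. Both sides of an
instance of the second rule have the value of the instance of $X$. For the
first rule let $F$ be instantiated by $\lambda y.s$. If $\val(s) \neq y$
then both sides have value $\bot$. Otherwise both have the value of the
instance of $X$, by the previous paragraph. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:bullet}]
The first rule of $\xD$ gives $\delta\,t \to_\xD^* t$ for all $t$.
Consequently
\begin{equation}
\delta\,p^\bullet\,v^\bullet \to_\xD^* (p\,v)^\bullet \tag{$*$}
\end{equation}
whether or not $p$ is an abstraction. Next,
$p^\bullet[x/\delta\,u^\bullet] \to_\xD^* (p[x/u])^\bullet$ holds by
induction on $p$. For $p = x$ we erase $\delta$. For $p = x\,p_2$ we use the
induction hypothesis and ($*$). If $p = p_1\,p_2$ with $p_1 \neq x$, then
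$p_1[x/u]$ is an abstraction exactly if $p_1$ is, and the induction
hypothesis suffices. The other cases are immediate.

Now let $s = C[(\lambda x.p)\,u]$ and $t = C[q]$ with $q = p[x/u]$. The term
$s^\bullet = C^\bullet[\delta\,(\lambda x.p^\bullet)\,u^\bullet]$ is
$\beta$-normal as written, so the displayed $\delta$ heads a subterm of its
long normal form. Applying the second rule of $\xD$ there gives
\[
s^\bullet \to_\xD C^\bullet[\delta\,(p^\bullet[x/\delta\,u^\bullet])]
\to_\xD^* C^\bullet[\delta\,q^\bullet] \to_\xD^* t^\bullet
\]
In the last part we use ($*$) if the hole of $C$ is applied, and erase
$\delta$ otherwise.

Finally, $C[\lambda x.p\,x] \to_\eta C[p]$ is a $\beta$-step if $p$ is an
abstraction or the hole is applied. Otherwise the two translations are
$C^\bullet[\lambda x.p^\bullet x]$ and $C^\bullet[p^\bullet]$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:dagger}]
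Write $\bar{s} \gg t$ if $\any\,\bar{s} \to_\xU^* t$, where $t$ may have any
type. This relation is closed under substitution by Lemma~\ref{lem:mn}, and
it has the following properties.
\begin{enumerate}[(a)]
\item
$\bar{s} \gg w\,\bar{s}$ for every closed pure $w$.
\item
If $\bar{s} \gg t_i$ for all $i$ and $\bar{t} \gg u$, then $\bar{s} \gg u$.
Indeed, $\any\,\bar{s} \to \any\,(\any\,\bar{s}) \cdots (\any\,\bar{s})
\to^* \any\,\bar{t} \to^* u$.
\item
If $\bar{s},y \gg t$ and $y$ is not free in $\bar{s}$, then
$\bar{s} \gg \lambda y.t$. Indeed,
$\any\,\bar{s} = \lambda y.\any\,\bar{s}\,y$.
\item
If $t$ has a type $T$ of order at most $n$, then
$\any_{T \to o_n}\,t \gg t$.
\end{enumerate}
We prove (d) by induction on $n$. For $n = 0$ we have
$\any\,(\any\,t) \to \any\,t \to t$. For $n > 0$ choose fresh variables
$\bar{y}$ such that $t\,\bar{y}$ has type $o$, and let $q = \any\,\bar{y}$
have type $o_{n-1}$. Since $q \to \any\,y_i$, the induction hypothesis gives
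$\any\,q \to^* y_i$ at the type of $y_i$. By (a),
\[
\any\,t,\bar{y} \,\gg\, \any\,t\,q \,\to\, t\,(\any\,q) \cdots (\any\,q)
\,\to^*\, t\,\bar{y}
\]
and (c) yields $\any\,t \gg t$.

Now fix a reachable occurrence $F\,\bar{y}$ in $\ell = f(\bar\ell)$. For the
base-type subterms $v$ on the path to it we show, from the bottom up,
\begin{enumerate}[(1)]
\item
$v^\dagger \gg G_v^\dagger$ if $v \neq \ell$,
\item
$\bar{v}^\dagger \gg G_v^\dagger$ if $v = g(\bar{v})$ for a function symbol
$g$.
\end{enumerate}
For $v = F\,\bar{y}$ we have $G_v = v$, so (1) follows from (a). Let
$v = g(\bar{v})$ and let $v_i = \lambda\bar{z}.v'$ be the argument on the
path. Let $\bar{z}'$ list those variables of $\bar{z}$ which are among
$\bar{y}$, so that $G_v = \lambda\bar{z}'.G_{v'}$. Let $\rho$ replace the
other variables of $\bar{z}$ by symbols $\m{c}$. They do not occur in
$G_{v'}$, so (1) for $v'$ gives $v'^\dagger\rho \gg G_{v'}^\dagger$. By (a)
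we have $\bar{v}^\dagger,\bar{z}' \gg v'^\dagger\rho$. Now (b) and (c) yield
(2).

If $v \neq \ell$, let $n = \lv(\tau(v))$. By (2), (a) and (b), the term
$v^\dagger = \any\,\bar{v}^\dagger$ rewrites to $\any\,G_v^\dagger$ of type
$o_n$. Reachability says that the type of $G_v^\dagger$ has order at most
$n$, so (d) yields (1).

The term $G_\ell$ is $F$ up to a permutation of arguments. Hence (2), (a)
and (b) give $\bar\ell^\dagger \gg F$ for every $F \in \fv(r)$. The term
$r^\dagger$ is a closed pure term applied to these variables, so
$\bar\ell^\dagger \gg r^\dagger$. This is the claim, because
$\ell^\dagger = \any\,\bar\ell^\dagger$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:basic}]
A bad sequence from $h\,\bar{s}$ without root steps has infinitely many
$\xD$-steps in one argument, and so restricts to a bad sequence from that
argument. Replacing variables by symbols $\m{c}$ preserves single steps and
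their purity. This proves (i). By (i) and simultaneous induction on types,
computable terms are safe and each $\m{c}_T$ is computable.

If $t \to t'$ then $t\,\bar{u} \to^* t'\,\bar{u}$. A bad sequence remains
bad when finitely many steps are put in front of it. Hence reducts of
computable terms are computable.

Finally, apply $\oplus$ or $\delta_{U \to V}$ to computable arguments. A bad
sequence from the resulting term of type $o$ must contain a root step, and
the arguments are still computable when the first one occurs. For $\oplus$
the step produces one of them. For $\delta_{U \to V}$ it produces
$F\,X\,\bar{y}$ or $\delta_V\,(F\,(\delta_U X))\,\bar{y}$ with computable
terms in place of $F$, $X$ and $\bar{y}$. Here $\delta_U$ and $\delta_V$ are
computable by induction on types. In each case the result is safe, which is
a contradiction. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:cover}]
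The map $|\cdot|$ commutes with application, abstraction and substitution
for variables other than markers. It identifies the two sides of each rule
of $\xD$ and leaves the rules of $\xU$ unchanged. Hence
\begin{equation}
s \to s' \quad\text{implies}\quad |s| \to_\xU^* |s'| \tag{A}
\end{equation}
Induction on Definition~\ref{def:cover} gives
\begin{equation}
p \sim s \quad\text{implies}\quad |p| \to_\xU^* |s| \tag{B}
\end{equation}
where in the second clause we select the right argument of $\oplus$.

A derivation of $p \sim s$ associates with every subterm occurrence $v$ of
type $o$ in $s$ an occurrence $q$ in $p$ with $q \sim v$. Suppose that
$q' \sim v'$ and $|v| \to_\xU^* |v'|$. Then replacing $q$ by $q'$ and $v$ by
$v'$ preserves $\sim$, because each side condition
$|w| \to_\xU^* |Z_U\,\bar{s}|$ above $v$ can be extended by the steps from
$|v|$ to $|v'|$. We refer to this as \emph{replacement}.
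\begin{enumerate}[(i)]
\item
We use induction on the type of $y$, with an inner induction on $p \sim s$.
In the second clause the side condition is preserved, since (B) and
Lemma~\ref{lem:mn} give
$|w|[y/|q|] \to_\xU^* |Z_U\,\bar{s}|[y/|u|]$. The first clause is immediate
unless $h = y$. In that case write $q = \lambda\bar{z}.q_0$ and
$u = \lambda\bar{z}.u_0$ with $\bar{z}$ fresh and $q_0 \sim u_0$. The inner
induction hypothesis gives $p_i[y/q] \sim s_i[y/u]$. We substitute these
terms for the $z_i$ in $q_0 \sim u_0$, one after another. The outer
induction hypothesis applies because the $z_i$ have smaller types than $y$.
\item
Let the step contract $h\,\bar{v}$ with the rule $h\,\bar{y} \to r$. The
associated subterm of $p$ is $h\,\bar{q}$ with $q_i \sim v_i$, so the same
rule applies to it. From $r \sim r$ and (i) we obtain
$r[\bar{y}/\bar{q}] \sim r[\bar{y}/\bar{v}]$. We conclude by (A) and
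replacement.
\item
Let $v$ be the subterm of $s$ at the position of the step, and let
$v\zeta \to_\xU v'$ be the contraction. As the step is pure, $|v| = v\zeta$
and $|v'| = v'$. The associated subterm $q$ of $p$ contains no markers.
Erasing its symbols $\delta$ and using (B) gives
\[
q \to_\xD^* |q| \to_\xU^* |v| \to_\xU v'
\]
All $\xU$-steps here take place in pure terms. Since $v' \sim v'$, we
conclude by replacing both $q$ and $v$ by $v'$. \qed
\end{enumerate}
\end{proof}

\end{document}
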